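\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\smax}{\sigma_{\max}}

\title{A Short Proof of Exact Recovery for GMM\\ with a Uniform Background Component}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clustering by Robust Loss Minimization (CRLM) is an algorithm of Liu and Barbu that extracts Gaussian clusters from a uniform background. We give a short, self-contained proof of their exact recovery theorem. The comparison of losses, which is the main work in the original proof, is reduced to an averaging identity and one application of Markov's inequality. The resulting bound needs fewer assumptions and improves the dependence of the sample size on the smallest cluster weight $\pi_{\min}$ from $\pi_{\min}^{-2}$ to $\pi_{\min}^{-1}$. It implies the original theorem, with all its constants, for the loss constant $G=4$ fixed by Liu and Barbu, and for every $1<G\le 4$. For general $G$ the original statement needs a correction: we show that it is false for every $G\ge18$, and we prove two corrected forms that hold for all $G>1$.
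\end{abstract}

\section{Introduction}

In many clustering problems the observations of interest form a few compact groups, surrounded by a much larger amount of unstructured data. Liu and Barbu \cite{LB} describe this situation by a Gaussian Mixture Model with Uniform Background (GMMUB). The \emph{positives} are drawn from $k$ isotropic Gaussians in $\RR^d$, and the \emph{negatives} are uniform in a large ball. Their algorithm, CRLM, repeatedly selects the observation with the smallest truncated quadratic loss and removes a ball around it. Their main result \cite[Theorem 2]{LB} is an explicit lower bound on the probability that all $k$ clusters are recovered exactly from $n$ observations.

The main step is to show that the selected observation is never a negative. The original proof treats one positive and one negative at a time. It derives the distributions of their loss terms and applies Hoeffding's inequality to the difference. We observe that much less is needed. One good point in each cluster is enough, and averaging supplies such a point deterministically. For a negative, it is enough to count its neighbors.

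The statement itself calls for some care. The loss involves a constant $G$, which is fixed at $4$ in \cite[Section 3.1]{LB}, while the theorem is printed for $G>1$. Its error term $2ne^{-d(G-1)^2/8}$ comes from the inequality
\begin{equation}\label{eq:wrong}
P(\chi^2_d>dG)\le 2e^{-d(G-1)^2/8}
\end{equation}
of \cite[Lemma 1]{LB}. This inequality is standard for $1<G<2$ \cite[Chapter 2]{W}. It fails at $G=4$ for large $d$, because by Cram\'er's theorem the true exponent is $(3-\log4)/2\approx0.81<9/8$. A proof of the printed bound therefore has to avoid \eqref{eq:wrong}.

This paper makes three contributions.
\begin{itemize}
\item We prove a recovery bound for every $G>1$ from first principles (Theorem \ref{thm:main}). It uses neither the lower bound on the mixture weights nor the assumption on the background radius made in \cite{LB}.
\item We deduce the theorem of Liu and Barbu exactly as printed for $1<G\le4$. For $G>4$ we deduce it after either of two changes: the factor $2$ in the bandwidth assumption becomes $\sqrt G$, or the exponent of \eqref{eq:wrong} is replaced by the true one (Theorem \ref{thm:LB}).
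\item We show that some change is unavoidable, since the printed statement is false for every $G\ge18$ (Proposition \ref{prop:false}).
\end{itemize}

\section{Related Work}

The only earlier proof of the theorem that we know is the one in \cite{LB}, whose appendix contains fifteen auxiliary statements. We keep its overall plan, which is to separate the components, compare the losses and remove one cluster at a time. We also keep its volume bound for negatives near the means. The other steps are replaced as shown in Table \ref{tab:compare}, and no result of \cite{LB} is assumed.

\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs}\label{tab:compare}
\smallskip
\small
\begin{tabular}{l|ll}
\hline
Step & Liu and Barbu \cite{LB} & This paper\\
\hline
Loss at a positive & noncentral $\chi^2$ law & averaging identity\\
Loss at a negative & Beta law & number of neighbors\\
Comparison & Hoeffding, assuming separation & Markov, not assuming separation\\
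Concentration & distances to the means, by \eqref{eq:wrong} & pairwise distances\\
\hline
\end{tabular}
\end{table}

The closest later work is by Zhou, Gallivan and Barbu \cite{ZGB}. They analyze a subsampled version of CRLM in a different model, where the outliers and the cluster means are standard Gaussian, so their theorem does not contain the one studied here. Their algorithm recognizes negatives by their having no neighbors. In GMMUB a union bound over all pairs of negatives is too costly when $n$ is much larger than $k2^d$, so we must allow negatives to have neighbors. Huang, Fu and Sidiropoulos \cite{HFS} study mean shift for the same truncated quadratic, the Epanechnikov kernel, and propose a similar removal heuristic for mixtures without a background.

Our tools are classical. Controlling all pairwise distances in a Gaussian mixture is the approach of Dasgupta and Schulman \cite{DS} and of Arora and Kannan \cite{AK}. The averaging identity is the one used in the analysis of $k$-means++ \cite{AV}: a center drawn uniformly from a cluster has, on average, twice the optimal quadratic cost. Both of our tail estimates use Chernoff's exponential moment method \cite{C}.

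\section{Formulation and Algorithm}

The observations $\bx_1,\dots,\bx_n\in\RR^d$ are independent. Each has label $j\in\{1,\dots,k+1\}$ with probability $\pi_j$. An observation with label $j\le k$ is a positive with law $\N(\bmu_j,\sigma_j^2I_d)$, and $S_j$ is the set of these observations. An observation with label $k+1$ is a negative, uniform in the ball of radius $D\sqrt d$ about the origin.

\subsection{Robust Loss Function}

For a bandwidth $\smax$ and a constant $G>1$, put $R=\smax\sqrt{dG}$. The loss of \cite{LB} at a point $\bx$ is
\[
\sum_{i}\min\Big(\frac{\|\bx_i-\bx\|^2}{d\smax^2}-G,\,0\Big)=-G\,s(\bx),
\qquad
s(\bx)=\sum_{i}\Big(1-\frac{\|\bx_i-\bx\|^2}{R^2}\Big)_+,
\]
where $t_+=\max(t,0)$. We call $s(\bx)$ the \emph{score}. Minimizing the loss is the same as maximizing the score.

\subsection{Finding the Clusters}

CRLM performs the following round at most $k$ times, always using only the observations that remain.
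\begin{enumerate}
\item Select an observation $\bx$ of largest score, breaking ties arbitrarily.
\item Let $C$ be the set of observations at distance less than $R$ from $\bx$.
\item If $|C|=1$, stop. Otherwise output $C$, with its sample mean and variance, and remove it.
\end{enumerate}
We say that CRLM \emph{succeeds} if the sets it outputs are exactly $S_1,\dots,S_k$, in some order. The observations left over are then exactly the negatives.

\section{Main Results}

\subsection{Notations}

Logarithms are natural. We write:
\begin{itemize}
\item $\bxi_i=\bx_i-\bmu_j$ for the noise vector of a positive $\bx_i\in S_j$;
\item $T_j=\sum_{\bx_i\in S_j}(1-2\|\bxi_i\|^2/R^2)_+$, which will be a lower bound for the best score in $S_j$;
\item $M_a$ for the number of negatives $\bx_i$ with $i\ne a$ and $\|\bx_i-\bx_a\|<R$;
\item $p_j=\pi_j\big(1-2\sigma_j^2/(G\smax^2)\big)=\pi_j(1-2d\sigma_j^2/R^2)$ for $j\le k$;
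\item $q=(\smax\sqrt G/D)^d$, the volume of a ball of radius $R$ divided by that of the background ball;
\item $\tau=G\smax^2/(2\max_j\sigma_j^2)$;
\item $h(t)=(t-1-\log t)/2$, an increasing function of $t\ge1$.
\end{itemize}

\subsection{Assumptions}

The assumptions of \cite{LB} are the following, for all distinct $j,l\le k$.

\medskip
\noindent{\bf A1: Large background.} $D\sqrt d>\|\bmu_j\|+2R$.

\noindent{\bf A2: Separated means.} $\|\bmu_j-\bmu_l\|>2R$.

\noindent{\bf A3: Large bandwidth.} $\smax>2\sigma_j$.
\medskip

\noindent When $k=1$, only A1 and A3 are imposed. Note that A3 gives $\tau>2G$. Our proof rests on three events.

\medskip
\noindent{\bf E1: Separation.} Every negative is at distance at least $2R$ from every $\bmu_j$.

\noindent{\bf E2: Concentration.} $\|\bxi_i\|<R$ and $\|\bxi_i-\bxi_a\|<R$ for all positives $\bx_i,\bx_a$, whether or not they belong to the same cluster.

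\noindent{\bf E3: Dominance.} $T_j>1+M_a$ for all $j\le k$ and $a\le n$.

\begin{proposition}\label{prop:events}
If $G>1$ and {\rm A3} holds, then
\begin{gather*}
P(\text{\rm E1 fails})\le nk2^dq,\qquad
P(\text{\rm E2 fails})\le n^2e^{-dh(\tau)},\\
P(\text{\rm E3 fails})\le 2n\sum_{j=1}^k e^{-n(p_j-2\pi_{k+1}q)/2}.
\end{gather*}
\end{proposition}

\begin{proof}
\emph{E1.} A negative falls in a given ball of radius $2R$ with probability at most $2^dq$. Sum over the $n$ observations and the $k$ means.

\emph{E2.} Given the labels, E2 concerns at most $n+\binom n2\le n^2$ vectors. Each has law $\N(0,vI_d)$ for some $v\le2\max_j\sigma_j^2=R^2/(d\tau)$. By Markov's inequality with $\lambda=(1-1/\tau)/2$, such a vector has norm at least $R$ with probability at most
\[
P(\chi_d^2\ge d\tau)\le e^{-\lambda d\tau}E\,e^{\lambda\chi^2_d}=e^{-\lambda d\tau}(1-2\lambda)^{-d/2}=e^{-dh(\tau)}.
\]

\emph{E3.} Fix $j$ and $a$. Let $Y_i\in[0,1]$ and $B_i\in\{0,1\}$ be the contributions of the $i$th observation to $T_j$ and to $M_a$. At most one of the two is nonzero, and $2^{-y}\le1-y/2$ on $[0,1]$ by convexity. Hence
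\[
2^{B_i-Y_i}\le Z_i:=1+B_i-Y_i/2 .
\]
Dropping the positive part in $Y_i$ gives $EY_i\ge p_j$. Put $\theta=1+\pi_{k+1}q-p_j/2$. Given $\bx_a$ and its label, $Z_a$ is fixed, and the other $Z_i$ are independent with means at most $\theta$. Also $EZ_a\le\theta$, since $B_a=0$. Markov's inequality now yields
\[
P(T_j\le1+M_a)\le E\,2^{1+M_a-T_j}\le2E\prod_{i=1}^nZ_i\le2\theta^n\le2e^{-n(p_j-2\pi_{k+1}q)/2}.
\]
Sum over $j$ and $a$.
\end{proof}

\subsection{Theoretical Guarantees}

The rest of the analysis of the algorithm is deterministic.

\begin{proposition}\label{prop:det}
If {\rm A2} and {\rm E1--E3} hold, then CRLM succeeds.
\end{proposition}

The short proof is in the Appendix. The two propositions together give our general bound.

\begin{theorem}\label{thm:main}
Let $G>1$ and assume {\rm A2} and {\rm A3}. Then CRLM succeeds with probability at least
\begin{equation}\label{eq:main}
1-2n\sum_{j=1}^k e^{-n(p_j-2\pi_{k+1}q)/2}-nk2^dq-n^2e^{-dh(\tau)}.
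\end{equation}
\end{theorem}

\begin{proof}
By Proposition \ref{prop:det}, CRLM can fail only if one of E1--E3 fails. Add the three bounds of Proposition \ref{prop:events}.
\end{proof}

To state the theorem of Liu and Barbu, put
\[
\alpha_j=G-\frac{(1+G)\sigma_j^2}{\smax^2},\qquad
\beta=\frac{Gq}{d/2+1},\qquad
W_j=\pi_j\alpha_j-\pi_{k+1}\beta .
\]

\begin{theorem}\label{thm:LB}
Let $G>1$, assume {\rm A1--A3}, and suppose that $\pi_j>\beta/(\alpha_j+\beta)$ for all $j\le k$. Then CRLM succeeds with probability at least
\begin{equation}\label{eq:LB}
1-2nk\exp\Big(-\frac{n\min_jW_j^2}{2G^2}\Big)-nk\Big(\frac{2\smax\sqrt G}{D}\Big)^d-2ne^{-cd},
\end{equation}
where one may take
\begin{enumerate}
\item[\rm(a)] $c=(G-1)^2/8$ if $G\le4$, and also if $G>4$ and $\smax\ge\sqrt G\max_j\sigma_j$;
\item[\rm(b)] $c=(G-1-\log G)/2$ in all cases.
\end{enumerate}
\end{theorem}

With $c=(G-1)^2/8$, the bound \eqref{eq:LB} is that of \cite[Theorem 2]{LB}, and for $k=1$ it is that of \cite[Theorem 1]{LB}. The value of $c$ in (b) is the true exponent of the tail in \eqref{eq:wrong}.

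\begin{proof}
We may assume that each of the three terms subtracted in \eqref{eq:LB} is less than $1$. We show that each is at least the corresponding term of \eqref{eq:main}. The middle terms are equal.

For the first terms, put $w_j=W_j/G$. By A3, $\alpha_j>0$, so the weight condition gives $\pi_j\alpha_j>(1-\pi_j)\beta\ge\pi_{k+1}\beta$. Together with $1+G>2$, this shows that
\[
0<w_j\le p_j\le\pi_j\le1-\pi_{k+1}.
\]
Since the first two terms of \eqref{eq:LB} are less than $1$, we have $nw_j^2>2\log2>1>2nq$. Thus $2q<w_j^2\le p_j$, and
\[
p_j-2\pi_{k+1}q\ge p_j(1-\pi_{k+1})\ge w_j^2,
\]
as required.

For the last terms, it suffices to show that $h(\tau)\ge2c$, because then $n^2e^{-dh(\tau)}\le(ne^{-cd})^2\le ne^{-cd}$. In case (b) we have $h(\tau)\ge h(2G)=2h(G)+\frac12\log(eG/2)\ge2c$. In case (a) we have $\tau\ge t$, where $t=2G$ if $G\le4$ and $t=G^2/2$ if $G>4$. In both ranges,
\[
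t\ge\frac{G^2-G+4}{2}\qquad\text{and}\qquad\log t\le\frac{G+1}{2}.
\]
Indeed, the first inequality reads $(G-1)(4-G)\ge0$ and $G\ge4$, respectively. For the second, apply $\log y\le y-1$ at $y=G/2$ and $y=G/4$, respectively; this bounds $\log t-G/2$ by $\log4-1$ and $\log8-2$, both less than $1/2$. Therefore $h(\tau)\ge h(t)\ge(G-1)^2/4=2c$.
\end{proof}

Let $\pi_{\min}=\min_{j\le k}\pi_j$. Since $0<W_j/G\le\pi_j$, the bound \eqref{eq:LB} is positive only if $n\pi_{\min}^2>2\log(2nk)$. Theorem \ref{thm:main} removes the square.

\begin{corollary}\label{cor:size}
Let $G>1$ and $0<\delta<1$, and assume {\rm A2} and {\rm A3}. If $nk2^dq\le\delta/3$, $n^2e^{-dh(\tau)}\le\delta/3$ and $n\pi_{\min}\ge4\log(8nk/\delta)$, then CRLM succeeds with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
Here $p_j\ge\pi_{\min}/2$ and $nq\le1/6$. So the first term subtracted in \eqref{eq:main} is at most $2nk\,e^{1/6}e^{-n\pi_{\min}/4}\le e^{1/6}\delta/4<\delta/3$.
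\end{proof}

\subsection{Large Values of $G$}

The additional hypothesis in Theorem \ref{thm:LB}(a) cannot be dropped in general, and its order $\sqrt G$ cannot be lowered.

\begin{proposition}\label{prop:false}
Let $G\ge18$ and $c=(G-1)^2/8$, and fix $\smax$ in the nonempty interval $2<\smax<(G-1)/(2\sqrt G)$. Take
\[
k=1,\quad\bmu_1=0,\quad\sigma_1=1,\quad\pi_1=\pi_2=\tfrac12,\quad n=d^2,\quad D=2e^c\smax\sqrt G .
\]
For all large $d$, assumptions {\rm A1--A3} and the weight condition hold, but the probability that CRLM succeeds is smaller than \eqref{eq:LB}.
\end{proposition}

The proof is in the Appendix. It plays no part in the proofs of the theorems.

\section{Conclusion and Future Work}

Exact recovery by CRLM follows from three elementary probability estimates and one averaging argument. This proves the theorem of Liu and Barbu for the loss they defined, with a better sample size, and gives corrected statements for all $G>1$.

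We have not decided whether the exponent $(G-1)^2/8$ is valid when $G>4$ and $\smax/\max_j\sigma_j$ lies between $(G-1)/(2\sqrt G)$ and $\sqrt G$. In that range we prove only Theorems \ref{thm:main} and \ref{thm:LB}(b). Locating the exact boundary seems to require information on how close the selected observation is to its cluster mean.

\appendix
\section{Proofs}

\begin{lemma}\label{lem:avg}
If $T_j>0$, then some $\bx\in S_j$ has $s(\bx)\ge T_j$.
\end{lemma}

\begin{proof}
Let $A$ be the set of indices whose contribution to $T_j$ is nonzero, and let $m=|A|\ge1$. Expanding the squares gives
\[
\sum_{a,i\in A}\|\bx_a-\bx_i\|^2=2m\sum_{i\in A}\|\bxi_i\|^2-2\Big\|\sum_{i\in A}\bxi_i\Big\|^2\le2m\sum_{i\in A}\|\bxi_i\|^2 .
\]
All terms of a score are nonnegative, so the average score over $A$ satisfies
\[
\frac1m\sum_{a\in A}s(\bx_a)\ge\frac1m\sum_{a,i\in A}\Big(1-\frac{\|\bx_a-\bx_i\|^2}{R^2}\Big)\ge\sum_{i\in A}\Big(1-\frac{2\|\bxi_i\|^2}{R^2}\Big)=T_j.\qedhere
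\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:det}]
Let $\bx_a\in S_j$. By A2, E1 and E2, the distance from $\bx_a$ to an observation $\bx_i$ is
\begin{itemize}
\item equal to $\|\bxi_a-\bxi_i\|<R$ if $\bx_i\in S_j$;
\item at least $\|\bmu_j-\bmu_l\|-\|\bxi_a-\bxi_i\|>R$ if $\bx_i\in S_l$ with $l\ne j$;
\item at least $\|\bx_i-\bmu_j\|-\|\bxi_a\|>R$ if $\bx_i$ is a negative.
\end{itemize}
So a round that selects any point of $S_j$ forms the set $C=S_j$, and removing this set changes no remaining score. It also follows that only negatives contribute to the score of a negative $\bx_b$, whence $s(\bx_b)\le1+M_b$.

By E3 and Lemma \ref{lem:avg}, every cluster contains a point whose score exceeds that of every negative. Hence, while some cluster remains, the selected observation is a positive and $C$ is its cluster. The algorithm does not stop early, because $|S_j|\ge T_j>1$. After $k$ rounds it has output all $k$ clusters.
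\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:false}]
The interval is nonempty because $(G-1)^2>16G$ for $G\ge18$. Assumptions A1--A3 are immediate. As $d\to\infty$ we have $\beta\to0$, so the weight condition eventually holds and $W_1\to\alpha_1/2>0$. The three terms subtracted in \eqref{eq:LB} therefore sum to $(3+o(1))d^2e^{-cd}$.

Put $c'=G\smax^2/2$, so that $c'<c$ and $R^2=2c'd$. Let $F$ be the event that $\bx_1$ is a positive with $\|\bx_1\|\ge R$. Requiring the first coordinate to lie in $[R,R+1]$ shows that
\[
P(F)\ge\frac{e^{-(R+1)^2/2}}{2\sqrt{2\pi}}=e^{-c'd-o(d)} .
\]
Condition on $F$ and on $\bx_1$. A negative lies within distance $R$ of $\bx_1$ with probability at most $q\le2^{-d}$. For another positive $\bz\sim\N(0,I_d)$ and any $\lambda>0$,
\begin{align*}
P(\|\bz-\bx_1\|<R)\le e^{\lambda R^2}E\,e^{-\lambda\|\bz-\bx_1\|^2}
&=(1+2\lambda)^{-d/2}\exp\Big(\lambda R^2-\frac{\lambda\|\bx_1\|^2}{1+2\lambda}\Big)\\
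&\le\big((1+2\lambda)^{-1/2}e^{4c'\lambda^2}\big)^d,
\end{align*}
which is exponentially small for a small fixed $\lambda$. Since $n=d^2$, with conditional probability $1-o(1)$ no other observation is at distance less than $R$ from $\bx_1$, and $|S_1|\ge2$. The only set $C$ formed by CRLM then either equals $\{\bx_1\}$ or omits $\bx_1$, so it does not contain $S_1$. Thus CRLM fails with probability at least $e^{-c'd-o(d)}$, which exceeds $(3+o(1))d^2e^{-cd}$ for large $d$.
\end{proof}

\end{document}
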